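# The spherical perceptron with spectral outliers and unbounded singular values

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the limiting free energy of the spherical perceptron with left-orthogonally invariant disorder, allowing outliers and limiting spectra of unbounded support. We assume that the aspect ratio, the empirical singular-value law, its logarithmic moment and the two extreme singular values have limits. The largest singular value may diverge. If the logarithmic moments converge to the finite logarithmic moment of the limit law, a variational formula with a scalar order parameter holds for every bounded uniformly continuous activation. For bounded spectra it holds for every bounded continuous activation. The moment condition is necessary. When it fails, we find the limit for continuous activations with finite limits at ±∞. For bounded spectra we also determine exactly which outliers affect the free energy.

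## 1 Introduction

Let $A$ be a real $M\times N$ matrix, let $f:\mathbb R\to\mathbb R$ be bounded and continuous, and put $H(y)=\sum_{r\le M}f(y_r)$. With $\sigma_N$ the uniform probability on the sphere $|x|^2=N$, the pressure of the spherical perceptron is
$$F_N(A,f)=\frac1N\log\int e^{H(Ax)}\,d\sigma_N(x).\tag{1.1}$$
We let $M/N\to\alpha\in(0,\infty)$ and assume that $OA$ has the law of $A$ for every orthogonal $O$. We ask which features of the singular values survive in the limit when they are not confined to a compact limiting support.

For independent patterns, the problem goes back to Gardner [4], whose formula at nonnegative margin was proved by Shcherbina and Tirozzi [18]. Györgyi and Reimann [7] described continuous replica symmetry breaking in this model, and [15] gives the limit for Gaussian patterns and bounded continuous $f$. Haar singular vectors were studied by the replica method in [8, 19], and rigorously for convex estimation in [5].

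The closest result is due to OpenAI [13, Theorem 2.2 and Proposition A.3]. It proves convergence of (1.1) when the limiting spectrum is compact and all singular values stay asymptotically between its edges. Its formula involves matrix-valued paths and several successive limits. Examples in [13, Appendix A.4] show that one outlier, or an unbounded limiting law, can destroy convergence, and no formula is given in those regimes. The formula for orthogonally invariant Ising spin glasses [14] has the same two spectral restrictions. Dependence on extreme eigenvalues is known for the rank-one spherical integral, whose Hamiltonian is quadratic [6, 9].

We remove both restrictions for the perceptron. The limit depends on the limiting law, the two extreme singular values, and the amount $\Delta$ of logarithmic moment that escapes to infinity. For bounded spectra we keep the activation class of [13]. For unbounded spectra we require uniform continuity if $\Delta=0$, and limits at $\pm\infty$ if $\Delta>0$. The formula uses scalar paths and contains no auxiliary limits. For bounded spectra, every outlier above the upper edge changes the limit for some $f$, whereas lower outliers have no effect until they cross an explicit threshold.

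There are two difficulties. First, one outlying direction can absorb a positive fraction of the input norm. This *condensate* produces a field that is exactly orthogonal to the rest of the output, so it cannot be treated as an independent external field. We keep it as a block of dimension one in a cavity calculation. Second, Haar concentration weakens as the field grows, and it cannot control the tail of a spectrum that has only a logarithmic moment. We decouple the tail from the bulk by a triangular change of variables. Bounded differences then give concentration at a rate independent of the scale.

The division into angular and radial problems, and the use of projection witnesses, come from [13]. Our upper bound takes its Gaussian theorem [13, Theorem 3.1] as an input and evaluates one explicit trial in it. The lower bound uses the cavity scheme of [1] and Panchenko's structure theory [16, 17]. The combination of these tools with Haar rotation identities and a quadratic change of measure appears, for Ising spins, in [14].

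Section 2 states the results. Sections 3–6 prove the angular formula. Section 7 carries out the radial decomposition, and Section 8 treats large fields and completes the main proof. Appendix A identifies the outliers that matter.

## 2 The variational formula

Throughout, $b=\|f\|_\infty$, $g$ is a standard normal variable, and $O$ is Haar on $O(M)$. Asymptotic inequalities between random quantities hold in probability.

### 2.1 Angular pressure with a condensate, and the spherical theorem

Take $h$ disjoint blocks of coordinates of $\mathbb R^M$, with sizes $n_j/M\to p_j>0$ and variances $v_j\ge0$. Let $\sigma$ be the product of the uniform laws on the spheres $|x_j|^2=n_jv_j$, with $x=0$ off the blocks. The *profile* is $\pi=\sum_jp_j\delta_{v_j}+(1-\sum_jp_j)\delta_0$. For a deterministic $z$ that vanishes on the blocks, with $|z|/\sqrt M\to t$, define
$$P_M(\pi,z)=\frac1M\log\int e^{H(O(x+z))}\,d\sigma(x),\qquad Q=\int v\,d\pi+t^2.$$
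Let $\operatorname{dist}(\pi,\pi')$ be the quadratic Wasserstein distance between the laws of $\sqrt v$. Section 2.2 defines $P_f(\pi,t)$ for every compactly supported probability $\pi$ on $[0,\infty)$.

**Theorem 2.1 (Angular formula).** *For bounded Lipschitz $f$, $P_M(\pi,z)\to P_f(\pi,t)$ in probability. For all compactly supported profiles,*
$$|P_f(\pi,t)-P_f(\pi',t')|\le\operatorname{Lip}(f)\big(\operatorname{dist}(\pi,\pi')+|t-t'|\big).\tag{2.1}$$

Let $s_1,\dots,s_N$ be the eigenvalues of $(A^{\mathsf T}A)^{1/2}$, zeros included. Assume that, in probability and with deterministic limits,
$$\frac1N\sum_i\delta_{s_i}\Rightarrow\mu,\quad \min_is_i\to s_-,\quad\max_is_i\to s_+\in[0,\infty],\quad\frac1N\sum_i\log^+s_i\to\ell\in[0,\infty],\tag{2.2}$$
where $\mu$ is a probability on $[0,\infty)$. Every deterministic sequence of spectra with tight empirical laws satisfies (2.2) along a subsequence. Put $\Delta=\ell-\int\log^+s\,d\mu\ge0$ if $\ell<\infty$, and $\Delta=\infty$ otherwise. If $s_+<\infty$, then $\Delta=0$.

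An *allocation* is a Borel function $w>0$ with $s^2w(s)$ bounded, together with a finite $t\ge0$, such that
$$\eta:=1-\int w\,d\mu>0,\qquad \eta s_-^2\le\alpha t^2\le\eta s_+^2.\tag{2.3}$$
Thus $\eta$ is the condensed fraction of the input norm. Let $\pi_w$ be the image of $\alpha^{-1}\mu|_{(0,\infty)}$ under $s\mapsto s^2w(s)$, completed to a probability by an atom at zero. Set
$$\mathcal F=\sup_{(w,t)}\Big\{\frac12\int\log w\,d\mu+\alpha P_f(\pi_w,t)\Big\}.\tag{2.4}$$

**Theorem 2.2.** *Let $A$ be left-orthogonally invariant, let $M/N\to\alpha\in(0,\infty)$, and assume (2.2). The following limits hold in probability and in mean.*

*(i) If $\Delta=0$, then $F_N(A,f)\to\mathcal F$ for every bounded uniformly continuous $f$. If $s_+<\infty$, this holds for every bounded continuous $f$.*

*(ii) If $\Delta>0$ and $f$ is continuous with finite limits at $\pm\infty$, then*
$$F_N(A,f)\to\max\Big\{\mathcal F-\Delta,\ \alpha\,\frac{f(+\infty)+f(-\infty)}2\Big\}.$$

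The conclusion of (i) fails whenever $\Delta>0$. If $\int\log^+s\,d\mu=\infty$, then $\mathcal F=-\infty$. Otherwise a high and wide compactly supported bump has $\mathcal F>0$, and the limit in (ii) is smaller than $\mathcal F$. Some condition on $f$ at infinity is needed in (ii), by the unbounded example in [13, Appendix A.4].

If $\mu$ has compact support with edges $e_-\le e_+$, define $e_*\in[0,e_-]$ by
$$e_*^2=\sup\Big(\{0\}\cup\Big\{y\in(0,e_-^2):\int\frac{s^2}{s^2-y}\,d\mu<\alpha\Big\}\Big).$$

**Theorem 2.3.** *Consider two sequences as in Theorem 2.2, with the same $\alpha$ and $\mu$ and with finite $s_+$. Their limits agree for all bounded continuous $f$ if and only if they have the same $s_+$ and the same $\min(s_-,e_*)$.*

The theorem of [13] concerns $s_\pm=e_\pm$. For bounded spectra, its value therefore persists for all $f$ exactly when $s_+=e_+$ and $s_-\ge e_*$. For example, $\mu=\delta_1$ and $\alpha\ge1$ give $e_*^2=1-1/\alpha$.

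### 2.2 Explicit evaluation of the angular pressure

A *trial* consists of numbers $0<\zeta_1<\dots<\zeta_k=1$ and $\beta_1\le\dots\le\beta_k$. For a function $\varphi$ of $\beta$, write $\varphi_i=\varphi(\beta_i)$ and
$$[\varphi]=\varphi_k+\sum_{i<k}\frac{\varphi_i-\varphi_{i+1}}{\zeta_i}.$$
For $v>0$ let $d_v(\beta)=1/(\lambda_v+\beta)$, where $\lambda_v>-\beta_1$ is determined by $[d_v]=v$. The left side decreases strictly from $\infty$ to $0$ as $\lambda_v$ increases. At $v=0$ put $d_v=0$ and $d_v/v=1$. Define
$$D=\int d_v\,d\pi(v),\qquad\kappa=\frac{D}{1-\beta D}.$$
The trial is *admissible* if $\beta_1D_1<1$. Since $-D'\ge D^2$, the function $\kappa$ is then nonnegative and nonincreasing on $[\beta_1,\infty)$.

Given a chain of matrices $K_1\succeq\dots\succeq K_k\succeq K_{k+1}=0$ and a function $\Phi$, put $U_{k+1}=\Phi$ and
$$U_i(x)=\frac1{\zeta_i}\log\mathbb E\,e^{\zeta_iU_{i+1}(x+Z_i)},\qquad Z_i\sim N\Big(0,\frac{K_i-K_{i+1}}{\zeta_i}\Big).$$
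Write $V(\Phi,K;x)=U_1(x)$. The formula uses only the scalar chain $\kappa_i$:
$$\mathcal S=\frac12\Big[\int\log\frac{d_v}{v}\,d\pi-\log(1-\beta D)-\beta D\Big],$$
$$\mathcal P=\mathbb E\,V\Big(f,\kappa;\frac{tg}{1-\beta_1D_1}\Big)+\frac12t^2\beta_1^2\kappa_1+\mathcal S,\qquad P_f(\pi,t)=\inf_{\text{admissible trials}}\mathcal P.\tag{2.5}$$
In particular $P_f(\delta_0,t)=\mathbb Ef(tg)$. In that case the convergence in Theorem 2.1 is a law of large numbers.

## 3 Probabilistic tools

Until Section 8.3, $f$ is bounded and Lipschitz unless stated otherwise.

### 3.1 Concentration and coupling

On $SO(M)$ one has $\operatorname{Var}\Psi\le CM^{-1}\mathbb E|\nabla\Psi|^2$. A $1$-Lipschitz function deviates from its mean by $\theta$ with probability at most $2e^{-cM\theta^2}$ [10, Chapter 5]. Our pressures have the same law on both components of $O(M)$. Hence
$$\mathbb P(|P_M-\mathbb EP_M|>\theta)\le2\exp\big(-cM\theta^2/((1+Q)\operatorname{Lip}(f)^2)\big).\tag{3.1}$$

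**Lemma 3.1.** *Fix a coupling of the vectors $X=x+z$ and $X'=x'+z'$ of two angular models. Draw $X$ from the first Gibbs measure and $X'$ from the coupling kernel. Then*
$$P_M-P_M'\le\operatorname{Lip}(f)M^{-1/2}\langle|X-X'|\rangle,$$
*and after averaging over $O$ the pair has the law of the coupling. Consequently $\limsup|\mathbb EP_M-\mathbb EP'_M|$ is bounded by the right side of (2.1).*

*Proof.* The inequality is Jensen's inequality for $\langle e^{H(OX')-H(OX)}\rangle$. The averaged Gibbs law of $x$ is invariant under rotations of each block, so it equals $\sigma$. For the last claim, sort the coordinates by decreasing variance and rotate $z,z'$ onto the last coordinate. Then obtain $x$ and $x'$ by normalizing one Gaussian vector block by block. ∎

### 3.2 Cascades and overlap arrays

Let $(U^{ab})$ be the overlap array of the Ruelle cascade with $U^{12}$ uniform on $[0,1]$. We use the following facts [3; 16, Chapter 2].

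**(a)** For a chain $K$, one has $V(\Phi,K;x)=\mathbb E\log\langle e^{\Phi(x+\xi)}\rangle$. Here $\xi$ is a centered Gaussian field on a finite cascade, with independent residual noise at each sample. Its variance is $[K]$. Its covariance at distinct samples is $q(U^{ab})$, where $q(u)=\sum_{\zeta_i\le u}(K_i-K_{i+1})/\zeta_i$ for $u<1$.

**(b)** For bounded functions $q,\tilde q$,
$$2\,\mathbb E\big(q(U^{13})\tilde q(U^{23})\mid U^{12}=u\big)=\int_0^uq\tilde q+uq(u)\tilde q(u)+q(u)\int_u^1\tilde q+\tilde q(u)\int_u^1q.$$

**(c)** Let finitely many bounded, jointly weakly exchangeable Gram arrays $R_j$ have deterministic diagonals and satisfy the multi-species Ghirlanda–Guerra identities. Off the diagonal they have the joint law of $(q_j(U^{ab}))$, for nonnegative nondecreasing functions $q_j$. This combines positivity, ultrametricity and synchronization [16, 17].

**(d)** Suppose that the joint laws of a field at finitely many samples converge, with bounded moments. Let continuous functions $\Phi_n$ converge locally uniformly, with $-C(1+|\xi|^4)\le\Phi_n\le C$. Then $\mathbb E\log\langle e^{\Phi_n(\xi)}\rangle$ has a limit that depends only on the limiting laws and function. Indeed, the moments of the bounded variable $\langle e^{\Phi_n}\rangle$ converge, and Jensen's inequality bounds its logarithm in $L^2$.

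By (d), $V$ extends continuously in $L^1$ to bounded monotone covariance paths.

## 4 The Gaussian calculation and the space of trials

### 4.1 Quadratic tilts

**Lemma 4.1.** *Let $K_k\succ0$. Let $\mathcal Q$ be a quadratic polynomial with quadratic part $\xi^{\mathsf T}\mathsf A\xi$, where $K_1^{-1}+\mathsf A\succ0$. Put $\tilde K=(K^{-1}+\mathsf A)^{-1}$, and let $\xi^{\mathsf T}K_1^{-1}\xi+\mathcal Q(\xi)$ attain its minimum $c$ at $m$. For bounded $\Phi$,*
$$V(\Phi-\mathcal Q/2,K;0)=V(\Phi,\tilde K;m)-\tfrac c2+\tfrac12[\log\det\tilde K-\log\det K].$$
*Under the cascade tilted by $-\mathcal Q/2$, the averaged law of the field is $N(m,[\tilde K])$.*

*Proof.* First let $\mathcal Q=\xi^{\mathsf T}\mathsf A\xi$. Put $J_i=(I+K_i\mathsf A)^{-1}$, and let $\tilde U_i$ be the recursion for $(\Phi,\tilde K)$. We claim that
$$U_i(x)=\tilde U_i(J_ix)-\tfrac12x^{\mathsf T}\mathsf AJ_ix+\sum_{l\ge i}\frac{\log\det J_l-\log\det J_{l+1}}{2\zeta_l}.$$
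Assume this at $i+1$, and tilt $Z_i$ by the quadratic term of $\zeta_iU_{i+1}$. Since $I+(K_i-K_{i+1})\mathsf AJ_{i+1}=J_i^{-1}J_{i+1}$, the normalization gives the stated quadratic and determinant terms. The vector $J_{i+1}(x+Z_i)$ acquires mean $J_ix$ and covariance
$$J_i(K_i-K_{i+1})J_{i+1}^{\mathsf T}/\zeta_i=(\tilde K_i-\tilde K_{i+1})/\zeta_i.$$
This proves the claim. A linear term is absorbed by translating $x$ when $\mathsf A$ is invertible, and the general case follows by continuity. Differentiation in $\Phi$ at zero gives the last assertion. ∎

### 4.2 Continuous trials

A *continuous trial* consists of $L\ge0$, a nondecreasing $\zeta:[0,L]\to[0,1]$, and $\beta_1\in\mathbb R$. Put
$$\beta(s)=\beta_1+\int_0^s\zeta,\qquad[\varphi]=\varphi(\beta(L))-\int_0^L\varphi'(\beta(s))\,ds.$$
A nonincreasing $K(\beta)\ge0$ defines a field with variance $[K]$ and covariance path
$$q(u)=-\int_0^L\mathbf 1\{\zeta(s)\le u\}\,K'(\beta(s))\,ds.\tag{4.1}$$
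With these conventions (2.5) defines $\mathcal P$. The trials of Section 2.2 correspond to step functions $\zeta$ with values in $(0,1)$.

**Lemma 4.2.** *Let $f$ be bounded and continuous, and consider profiles $\pi\ne\delta_0$ supported in a fixed compact interval.*

*(i) Admissibility is an open condition, and $\mathcal P$ is jointly continuous in $(L,\zeta,\beta_1,\pi,t)$, with the $L^1$ topology for $\zeta$. Thus continuous trials give the same infimum.*

*(ii) Let $\tau=[\kappa]+t^2\kappa_1^2/D_1^2$. Under admissible shifts of $\beta_1$, $\tau$ ranges over $(0,\infty)$, and $\mathcal P\to\infty$ at the boundary of admissibility. There is $C=C(b)$ such that every admissible trial can be shifted to satisfy $Q/C\le\tau\le CQ$ without increasing $\mathcal P$.*

*(iii) Let $(\pi_n,t_n)\to(\pi,t)$, and take admissible trials with $L_n\le L_*$ and values $\mathcal P_n$. Then some admissible trial for $(\pi,t)$ has $L\le L_*$ and $\mathcal P\le\liminf\mathcal P_n$.*

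*Proof.* We have $v=d_v(\beta(L))+\int d_v^2\,ds$ and $d_v(\beta_1)=d_v(\beta(L))+\int\zeta d_v^2\,ds$. These identities give $v/(1+2Lv)\le d_v\le v$ along the path. Hence $d_v$ and $\log(d_v/v)$ are jointly continuous in the data, including at $v=0$. Together with (d), this proves (i).

Shift $\beta$ to $\beta-\gamma$. The values of $d_v$ and $D$ along the path are unchanged, and $1/\kappa$ increases by $\gamma$. Let $\mathcal P^0$ be the functional for $f=0$. Differentiation gives
$$\partial_\gamma\mathcal P^0=\tfrac12(Q-\tau),\qquad 0<-\partial_\gamma\tau=[\kappa^2]+2t^2\kappa_1^3/D_1^2\le2\kappa_1\tau\le2\tau^2.$$
At the boundary $\tau\ge\kappa_1\to\infty$, and $\tau\to0$ as $\gamma\to\infty$. Integrating from $\tau=Q$ gives
$$\mathcal P^0-\min_\gamma\mathcal P^0\ge\tfrac14\big(Q/\tau-1-\log(Q/\tau)\big).$$
Since $|\mathcal P-\mathcal P^0|\le b$, part (ii) follows.

For (iii), shift as in (ii). The values of $D$ stay bounded above and away from zero. The lower bound on $\tau$ therefore bounds $\beta_1$ below, while $1/D_1-\beta_1\ge1/\tau\ge1/(CQ)$. Helly's theorem gives an admissible subsequential limit, and (i) applies. ∎

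The field in (2.5) has total variance $\tau$. Thus (a) and Lemma 4.2(ii) give, for continuous $f,\tilde f$ bounded by $b$,
$$|P_f-P_{\tilde f}|\le C(b)\Big(\sup_{|y|\le R}|f-\tilde f|+Q/R^2\Big).\tag{4.2}$$

## 5 The angular upper bound

### 5.1 The Gaussian input

Let $G_j$ be independent $M\times n_j$ matrices with independent $N(0,1/M)$ entries, where $n_j/M\to p_j>0$. Take positive definite chains $K^j$ of fixed sizes, with common exponents. Let $Z_j$ be uniform on $\{Z:Z^{\mathsf T}Z=M[K^j]\}$, and let $\xi_r$ collect the $r$th rows of the matrices $G_jZ_j$. If $\Phi$ is a bounded continuous function plus a nonpositive quadratic form, then
$$\limsup\frac1M\log\mathbb E_Z\,e^{\sum_r\Phi(\xi_r)}\le\sum_j\frac{p_j}2\big([\log\det K^j]-\log\det[K^j]\big)+V\big(\Phi,\textstyle\bigoplus_jK^j;0\big).\tag{5.1}$$

This is the part of [13, Theorem 3.1] that we need. That theorem evaluates the exponential rate of $\mathcal Z_\theta=(\int Y^\theta)^{1/\theta}$, for $0<\theta<1$, as an infimum over matrix paths. The outer integral is over the first columns, and $Y$ is the conditional integral over the others. Add to each $Z_j$ a first column that $\Phi$ ignores. Give it the baseline path of [13, Section 2.3], and give the other columns the normalized chain $[K^j]^{-1/2}K^j[K^j]^{-1/2}$. This trial has the value on the right of (5.1). Since $Y\le e^{CM}$, we have $\int Y\le e^{(1-\theta)CM}\mathcal Z_\theta^\theta$. Letting $\theta\uparrow1$ gives (5.1).

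We may also let the bounded part of $\Phi$ depend, in a Lipschitz way, on independent standard normals $g_r$. The last term of (5.1) is then averaged over $g$. To see this, generate the $g_r$ by an additional one-column block. By Markov's inequality, fixing that column at a typical value raises the logarithm by at most $o(M)$. Choose a chain that puts nearly all of its variance at a new small first exponent. Let the proportion of the block tend to zero, and then that exponent and the remaining variance.

### 5.2 An explicit trial for the Haar flag

Let $P_M^{\rm ext}(\pi,t)$ be the angular pressure with $z=0$ and energy $\sum_rf((Ox)_r+tg_r)$. It concentrates, by (3.1) and bounded differences, and Lemma 3.1 applies to it.

**Proposition 5.1.** *For every admissible trial of Section 2.2,*
$$\limsup\mathbb EP_M^{\rm ext}(\pi,t)\le\mathbb EV(f,\kappa;tg)+\mathcal S.$$

*Proof.* By Lemmas 3.1 and 4.2(i), assume that $v_1>\dots>v_h>0$ and $\bar p_h<1$, where $\bar p_i=p_1+\dots+p_i$. Write $\lambda_j,d_j$ for $\lambda_{v_j},d_{v_j}$, and put $\delta_i=\lambda_{i+1}-\lambda_i>0$. Let $E_i$ be the image under $O$ of the span of the first $i$ blocks. Consider the Lebesgue integral
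$$\mathcal I=\int\exp\Big\{\sum_rf(y_r+tg_r)-\frac{\lambda_1}2|y|^2-\sum_{i<h}\frac{\delta_i}2|y-u_i|^2\Big\}\,dy\,du.$$
Here $u_i\in E_i$ and $y=Ox\in E_h$, with each $|x_j|$ within $1$ of $\sqrt{n_jv_j}$. Integrating the $u_i$ leaves the weight $\exp(-\frac12\sum_j\lambda_j|x_j|^2)$, so
$$\frac1M\log\mathcal I=P^{\rm ext}_M+\sum_j\frac{p_j}2\big(\log(2\pi ev_j)-\lambda_jv_j\big)+\sum_{i<h}\frac{\bar p_i}2\log\frac{2\pi}{\delta_i}+o(1).\tag{5.2}$$

*Gaussian coefficients.* Let $Y$ have columns $u_1,\dots,u_{h-1},y$, and write the quadratic term as $-\frac12\operatorname{tr}(Y\mathsf AY^{\mathsf T})$. Put $\mathsf A_\beta=\mathsf A+\beta e_he_h^{\mathsf T}$ and $\mathcal V_j=\operatorname{span}(e_j,\dots,e_h)$. The inverse of the form $\mathsf A_\beta$ restricted to $\mathcal V_j$ is
$$C^j(\beta)=\sum_{j\le i<h}\delta_i^{-1}e_ie_i^{\mathsf T}+d_j(\beta)\,\mathbf 1_j\mathbf 1_j^{\mathsf T},\qquad\mathbf 1_j=e_j+\dots+e_h.$$
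Under the Gibbs measure of $\mathcal I$, the Gram matrix of the $j$th block of rows of $O^{\mathsf T}Y$, divided by $n_j$, tends to $[C^j]$.

Generate the flag by block orthogonalization of $G=(G_1,\dots,G_h)$. Thus $G=O'\Gamma$, where $O'$ consists of the first $\sum n_j$ columns of $O$, and $\Gamma$ is block upper triangular and independent of $O$. Its blocks are independent. Those above the diagonal have $N(0,1/M)$ entries, and $M\Gamma_{jj}^2$ is Wishart with $M-\sum_{l<j}n_l$ degrees of freedom. Write $Y=GZ$, so that the rows of $Z_j$ lie in $\mathcal V_j$ and
$$Z_j=\Gamma_{jj}^{-1}\Big((O^{\mathsf T}Y)_j-\sum_{l>j}\Gamma_{jl}Z_l\Big).$$
The quadratic form of $\Gamma_{jj}^{-2}$ at an independent unit vector tends to $1/(1-\bar p_j)$. Since $\Gamma$ is independent of the Gibbs sample, backward induction gives $Z_j^{\mathsf T}Z_j/M\to[K^j]$, where
$$K^j=\frac{p_j}{1-\bar p_j}\Big(C^j+\sum_{l>j}K^l\Big).\tag{5.3}$$
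Each $K^j$ is nonincreasing in $\beta$ and positive definite on $\mathcal V_j$.

*Truncation.* If $\lambda_1<0$, we must truncate $y_r^2$ before using (5.1). Let $T(B)=\mathbb E\langle\mathbf 1\{|y_1|>B\}\rangle$. Removing $f$ from rows 1 and 2 changes Gibbs probabilities by a factor at most $e^{4b}$, and makes the averaged law of $(y_1,y_2)$ rotation invariant. At most $CM/B^2$ entries of $y$ exceed $B/2$ in absolute value. Exchangeability therefore gives
$$T(B)\le3e^{8b}\,\mathbb E\langle\mathbf 1\{|y_1|,|y_2|>B/2\}\rangle\le CB^{-2}T(B/2)\le C'B^{-4}.$$
By Markov's inequality, replacing $\lambda_1y_r^2$ by $\lambda_1\min(y_r^2,B^2)$ costs $o_B(1)M$ in $\log\mathcal I$, with probability close to one. After applying (5.1) we undo the truncation, which can only increase $V$.

Restrict $\mathcal I$ to small neighborhoods of the Gram matrices $[K^j]$, and change variables to $Z$. On the event $\|G\|\le3$, normalizing the Gram matrices changes the energy by an arbitrarily small multiple of $M$. The neighborhood in block $j$ has volume rate $\frac{p_j}2\log\det(2\pi e[K^j]/p_j)$. The Jacobian of column $i$ has rate $\frac12\int_0^{\bar p_i}\log(1-u)\,du$. With $K=\sum_jK^j$, and with $\det K^j$ taken on $\mathcal V_j$, (5.1) gives
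$$\limsup\frac{\log\mathcal I}M\le\frac12\sum_i\int_0^{\bar p_i}\!\log(1-u)\,du+\sum_j\frac{p_j}2\Big[\log\det\frac{2\pi eK^j}{p_j}\Big]+\mathbb EV\big(f(\xi_h+tg)-\tfrac12\xi^{\mathsf T}\mathsf A\xi,K;0\big).\tag{5.4}$$

*Evaluation.* For each $\beta$ choose an $\mathsf A_\beta$-orthonormal basis with $\mathcal V_j=\operatorname{span}(\phi_j,\dots,\phi_h)$. Then $C^j=\sum_{i\ge j}\phi_i\phi_i^{\mathsf T}$, and solving (5.3) gives
$$K^j=p_j\sum_{i\ge j}\frac{\phi_i\phi_i^{\mathsf T}}{1-\bar p_i},\qquad(K^{-1}+\mathsf A_\beta)^{-1}=\sum_jp_jC^j,\qquad\det(I+\mathsf A_\beta K)=\prod_i\frac1{1-\bar p_i}.$$
The $(h,h)$ entry of the middle matrix is $D$. Removing the rank-one term $\beta e_he_h^{\mathsf T}$ and using admissibility, we get
$$K^{-1}+\mathsf A\succ0,\qquad\big((K^{-1}+\mathsf A)^{-1}\big)_{hh}=\kappa,\qquad\det(I+\mathsf AK)=\frac{1-\beta D}{\prod_i(1-\bar p_i)}.$$
Apply Lemma 4.1 in (5.4). The terms involving only $\bar p_i$ cancel, because $\int_0^p\log(1-u)\,du=-p-(1-p)\log(1-p)$. The right side becomes
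$$\mathbb EV(f,\kappa;tg)-\tfrac12[\log(1-\beta D)]+\sum_j\tfrac{p_j}2[\log\det2\pi C^j].$$
Finally, $\det C^j=d_j/\prod_{j\le i<h}\delta_i$ and $\lambda_jv_j=1-[\beta d_j]$. Comparison with (5.2) proves the proposition. ∎

### 5.3 Inserting the condensate

**Corollary 5.2.** *We have $\limsup\mathbb EP_M(\pi,z)\le P_f(\pi,t)$. If $Q_0=\int v\,d\pi$ and $t^2>CbQ_0$, then also*
$$\limsup\mathbb EP^{\rm ext}_M(\pi,t)\le P_f(\pi,t)+Cb^2Q_0/t^2.\tag{5.5}$$

*Proof.* We may assume $t>0$ and $\pi\ne\delta_0$. Put $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\delta_{t^2/\varepsilon}$. Jensen's inequality in the new block and Lemma 3.1 give
$$\mathbb EP_M(\pi,z)\le\mathbb EP_M(\pi_\varepsilon,0)+O(\sqrt\varepsilon)+o(1).$$
Given an admissible trial, prepend the level $\zeta_0=\theta$, $\beta_0=\beta_1-\theta^2$. In the new block, $d(\beta_i)\le\theta^{-2}$ for $i\ge1$. As $\varepsilon\to0$, it follows that $\varepsilon d(\beta_0)\to\theta t^2$ and $\varepsilon[\log(d/v)]\to0$. In the limit, this block only adds $\theta t^2$ to $D(\beta_0)$.

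Now let $\theta\to0$. The extended trial is admissible, and the variance of its first increment tends to $t^2/(1-\beta_1D_1)^2$. The term $\mathcal S$ gains
$$\tfrac12t^2\,\partial_D\big(-\log(1-\beta_1D)-\beta_1D\big)\big|_{D=D_1}=\tfrac12t^2\beta_1^2\kappa_1.$$
Proposition 5.1 without external field proves the first claim.

For the second, put $x=\beta_1\kappa_1$, so that $1+x=\kappa_1/D_1=1/(1-\beta_1D_1)$. Since $|V|\le b$, a total variation bound shows that replacing $tg$ by $(1+x)tg$ changes $\mathbb EV$ by at most $Cb|x|$. Since $D_1\le Q_0$, the bound of Proposition 5.1 exceeds $\mathcal P$ by at most
$$Cb|x|-\frac{t^2x^2}{2Q_0(1+|x|)}.$$
Maximize over $x$, and take the infimum over trials. ∎

## 6 The cavity lower bound

**Proposition 6.1.** *For finitely supported $\pi\neq\delta_0$, some admissible continuous trial has $\mathcal P\le\liminf\mathbb EP_M(\pi,z)$ and $L\le L_*$. The bound $L_*$ can be chosen locally uniformly near any profile other than $\delta_0$, among profiles supported in a fixed compact interval.*

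By Lemmas 3.1 and 4.2(iii), we may assume $\sum_jp_j=1$, all $v_j>0$, and $t>0$.

### 6.1 Soft radii and generic parameters

Add a block $0$ consisting of one coordinate, with $p_0=0$. For $n=(n_1,\dots,n_h)$ put $M=1+\sum n_j$ and $r_j(x)=|x_j|^2/M$. Let $a_0=t^2$ and $a_j=p_jv_j$, and define
$$W(r)=\Lambda\big(\sqrt{1+|r-a|^2}-1\big),\qquad\mathcal Z_n=\int_{\mathbb R^M}e^{H(Ox)-MW(r(x))+h_n(x)}dx.$$
With $\phi_j(x)=x_j/\sqrt{M+|x_j|^2}$, the perturbation is
$$h_n(x)=M^{3/8}\sum_mc_mu_m\mathsf g_m(x)+M^{3/4}\sum_ju_j'|\phi_j(x)|^2.$$
The $\mathsf g_m$ are independent centered Gaussian fields. Their covariances enumerate the positive integer powers of $\sum_jw_j\phi_j(x)\cdot\phi_j(x')$, for rational $w_j\ge0$ with $\sum w_j\le1$. The constants $c_m>0$ decrease rapidly. The parameters $u_m,u'_j$ are independent and uniform on $[1,2]$, with the same law at every size.

Fix $\theta>0$, let $n/M\to p$, and put $\mathcal H(r)=\frac12\sum_{j\ge1}p_j\log(2\pi er_j/p_j)$. The sum of $\mathcal H$ and the angular pressure at radii $r$ exceeds its value at $a$ by at most $C|r-a|$, for every $O$. For large $\Lambda$, radial integration therefore gives
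$$M^{-1}\mathbb E\log\mathcal Z_n\le\mathcal H(a)+\mathbb EP_M(\pi,z)+\theta+o(1).\tag{6.1}$$
The two signs of $x_0$ are handled by (3.1), and the perturbation costs $O(M^{-1/4})$. Without perturbation, the same integration shows that $r$ has bounded Gibbs moments, and that $W(r)\le\theta$ outside exponentially small Gibbs mass, with exponential tails in $M|r|$.

Two samples also satisfy
$$|x^1-x^2|^2\ge2cM\tag{6.2}$$
outside exponentially small mass. Indeed, suppose $\pi(v>2v_*)>p_*$. Given the radii, the Gibbs density is at most $e^{2bM}$. Comparison with a Gaussian vector bounds the prior mass of a ball of squared radius $2cM$ by $C(C'c/(p_*v_*))^{p_*M/2}$. Thus we can take $c=c(b,p_*,v_*)$. These estimates persist after perturbation, since Jensen's inequality shows that expected Gibbs averages of nonnegative functions grow by at most $e^{O(M^{3/4})}$.

The Haar and Gaussian Poincaré inequalities give $\operatorname{Var}\log\mathcal Z_n=O(M)$. The convexity argument of [16, Section 3.2] then makes each $M^{-3/8}\mathsf g_m$ and each $|\phi_j|^2$ concentrate, for parameters in sets of probability tending to one. Take any sequence of such parameters, and a subsequence along which the overlaps $R_j^{ab}=x_j^a\cdot x_j^b/M$ converge in law. The diagonals tend to a deterministic $r$ with $W(r)\le\theta$. Gaussian integration by parts gives the multi-species Ghirlanda–Guerra identities. By (c), the limit is $(q_j(U^{ab}))$. Since $|R_0^{ab}|\to r_0$, positivity forces $q_0\equiv r_0$.

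### 6.2 Rotation identities

Put $\lambda_j=2\partial_jW(r)$ and $\pi^r=\sum_{j\ge1}p_j\delta_{r_j/p_j}$.

**Lemma 6.2.** *There is a continuous trial for $\pi^r$, with $L\le c^{-2}\sum_{j\ge1}r_j$, whose multipliers are $\lambda_1,\dots,\lambda_h$. For $j\ge1$, $q_j$ is the path (4.1) of $p_jd_j$. Moreover $\lambda_0=-\beta_1$.*

*Proof.* Take coordinates $i,i'$ in distinct blocks $j,l$. Let $\mathcal L$ be $x_{i'}\partial_i-x_i\partial_{i'}$, summed over samples, and put $H_0=-MW+h_n$. For a function $F$ of $m$ samples, invariance of $O$ under right rotations gives
$$\mathbb E\Big\langle\mathcal LF+F\Big(\sum_{a\le m}\mathcal LH_0(x^a)-m\,\mathcal LH_0(x^{m+1})\Big)\Big\rangle=0.$$
Use $F=x_i^1x^1_{i'}$ and $F=x_i^1x_{i'}^2\psi(x^1\cdot x^2/M)$, with $\psi$ bounded and smooth. Sum over $i,i'$ and divide by $M^2$. We have $\mathcal L(-MW)=2(\partial_lW-\partial_jW)x_ix_{i'}$. The perturbation contributes $O(M^{-1/4})$, by Gaussian integration by parts and because $\phi_j$ is $M^{-1/2}$-Lipschitz. Define
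$$\chi_j(u)=r_j-uq_j(u)-\int_u^1q_j,\qquad\Pi(u)=q_j\chi_l+q_l\chi_j+uq_jq_l-\int_0^uq_jq_l.$$
Using (b), we obtain in the limit
$$p_jr_l-p_lr_j+(\lambda_l-\lambda_j)\Big(r_jr_l-\int_0^1q_jq_l\Big)=0,\tag{6.3}$$
$$p_jq_l-p_lq_j+(\lambda_l-\lambda_j)\Pi=0\quad\text{a.e.}\tag{6.4}$$
The tests $\psi$ suffice for (6.4), because its left side is constant wherever $\sum_jq_j$ is constant.

The product rule for hierarchical matrices [11] reads
$$r_jr_l-\int_0^1q_jq_l-u\Pi(u)-\int_u^1\Pi=\chi_j(u)\chi_l(u).$$
For smooth paths, both sides agree at $u=1$ and have derivative $-u(q_j'\chi_l+q_l'\chi_j)$. Approximation gives the general case. Hence (6.3) and (6.4) imply
$$p_j\chi_l-p_l\chi_j+(\lambda_l-\lambda_j)\chi_j\chi_l=0.$$
By (6.2), $\sum_{j\ge1}\chi_j(1-)\ge c$. The last identity then shows that all $\chi_j$, $j\ge1$, are bounded away from zero, and that
$$\hat\beta(u)=p_j/\chi_j(u)-\lambda_j$$
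does not depend on $j\ge1$. Letting $u\downarrow0$ in (6.4) shows the same for $B_0=p_jq_j(0+)/\chi_j(0+)^2$.

Put $B(u)=B_0+\int_{(0,u]}w^{-1}d\hat\beta(w)$. It is bounded because $d\chi_j=-u\,dq_j$. Define
$$L=B(1-),\qquad\zeta(s)=\operatorname{Leb}\{u:B(u)\le s\},\qquad\beta_1=\hat\beta(0+).$$
Then $\beta(B(u))=\hat\beta(u)$. With $d_j=1/(\lambda_j+\beta)$ we have
$$q_j(u)=p_j\int_0^{B(u)}d_j(\beta(s))^2\,ds,$$
since both sides agree at $0+$ and have differential $-u^{-1}d\chi_j$. Therefore $r_j=\chi_j(1-)+q_j(1-)=p_j[d_j]$. Summing over $j$ gives $\sum_{j\ge1}r_j\ge LD(\beta(L))^2\ge Lc^2$.

Finally, take $j=0$ in (6.4). There $\chi_0=0$ and $\Pi=r_0\chi_l(0+)$. Thus $\lambda_l-\lambda_0=p_l/\chi_l(0+)=\lambda_l+\beta_1$. ∎

### 6.3 Adding one coordinate

Add a coordinate to block $J\ge1$. Let $(\omega_*,\omega)$ be an independent uniform unit vector in $\mathbb R\times\mathbb R^M$, and let $\mathsf R$ be the reflection exchanging it with $(1,0)$. Then $(1\oplus O)\mathsf R$ is Haar [12]. In $\mathcal Z_{n+e_J}$ substitute
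$$\mathsf R(y,x)=\Big(\bar\xi+\omega_*y,\ x+\omega\Big(y-\frac{\bar\xi}{1-\omega_*}\Big)\Big),\qquad\xi_j=\omega_j\cdot x_j,\quad\bar\xi=\sum_{j\ge0}\xi_j.$$
The activation energy becomes exactly $f(y)+H(Ox)$. We discard the exponentially unlikely event $|\omega_*|>1/2$, on which the conditional expected logarithm is still $O(M)$.

Put $w=y-\bar\xi$ and $\Theta=1+|r(x)|+y^2+\sum_j\xi_j^2$. The squared norm of block $j$ changes by $O(\Theta)$, and in the limit by $2w\xi_j+p_jw^2+\bar\xi^2\mathbf 1_{j=J}$. The penalty therefore changes by $O(\Theta)$, and in the limit by
$$W(r)-\frac12\sum_{j\ge0}\lambda_jr_j+\frac{\mathcal Q}2,\qquad\mathcal Q=2w\sum_{j\ge0}\lambda_j\xi_j+w^2\sum_{j\ge1}p_j\lambda_j+\lambda_J\bar\xi^2.$$

The covariances of the old and new perturbations at two points differ by at most $CM^{-1/4}(\Theta+\Theta')$. Their deterministic parts differ by at most $CM^{-1/4}\Theta$. Fix $\varepsilon>0$, and interpolate from the new perturbation to $h_n(x)-\varepsilon\Theta^2$. For large $M$, Gaussian integration by parts shows that the expected logarithm decreases along this interpolation. Insert also a factor $e^{-\gamma y^2/2}$ with $\gamma\ge0$.

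We have bounded $\mathbb E\log(\mathcal Z_{n+e_J}/\mathcal Z_n)$ below by $\mathbb E\log\langle e^{\Phi_M}\rangle-o(1)$, where $\Phi_M$ is the logarithm of the $y$-integral. It satisfies
$$-C(1+|r(x)|+|\xi|^2)^2\le\Phi_M\le C_\varepsilon.$$
In particular, Jensen's inequality bounds the increment below by a constant, for all parameter values.

Along our subsequence, the $\xi_j$ become independent Gaussian fields with paths $q_j$. The field $\xi_0=\sqrt{r_0}\,g$ is common to all samples. Choose $\gamma$ so that the trial of Lemma 6.2, shifted to $\beta'=\beta-\gamma$, is admissible. By (d) and Lemma 4.2(i), we can compute the limit through step approximations of this trial. For each approximation we use its own multipliers, with $\lambda_0=-\beta_1$.

First omit $\varepsilon\Theta^2$. Put $\xi_j'=\xi_j+p_jw$, so that $y=\xi_0+\sum_{j\ge1}\xi'_j$. Completing squares gives
$$\sum_{j\ge1}\frac{\xi_j^2}{p_jd_j}+\mathcal Q+\gamma y^2=\sum_{j\ge1}\frac{\xi_j'^2}{p_jd_j}-\beta'y^2+\frac{\bar\xi^2}{d_J}+2(\lambda_0+\beta)w\xi_0.\tag{6.5}$$
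For fixed $\xi_0$, the last term is linear, and it vanishes at the first level. The map $(\xi_1,\dots,\xi_h,w)\mapsto(\xi',\bar\xi)$ preserves volume. Apply Lemma 4.1 to the chain $\operatorname{diag}(p_1d_1,\dots,p_hd_h,1)$, writing $dw$ as $\sqrt{2\pi}\,e^{w^2/2}$ times the standard Gaussian law.

By (6.5), $y$ has tilted chain $\kappa=D/(1-\beta'D)$ and center $\xi_0/(1-\beta_1'D_1)$. The minimum at the first level is $-\beta_1'\xi_0^2/(1-\beta_1'D_1)$. The resulting value is
$$\mathbb EV\Big(f,\kappa;\frac{\sqrt{r_0}\,g}{1-\beta_1'D_1}\Big)+\frac{r_0\beta'_1}{2(1-\beta_1'D_1)}+\frac12\Big[\log\frac{2\pi d_J}{1-\beta'D}\Big]+\frac12\sum_{j\ge0}\lambda_jr_j-W(r).$$
Here $\sum_j\lambda_jr_j=1-[\beta'D]-\beta_1'r_0-\gamma\sum_jr_j$. Averaging over $J$ with weights $p_J$ gives
$$\mathcal H(r)-W(r)+\mathcal P-\frac\gamma2\sum_jr_j,\tag{6.6}$$
where $\mathcal P$ is evaluated at the shifted trial and at $(\pi^r,\sqrt{r_0})$.

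By Jensen's inequality, restoring $\varepsilon\Theta^2$ costs at most $\varepsilon\,\mathbb E\langle\Theta^2\rangle$ under the tilted cascade. This is $O(\varepsilon)$ uniformly along the approximation. Indeed, Lemma 4.1 gives Gaussian fields with bounded variances, and $f$ changes the density by at most $e^{2b}$. Letting $\varepsilon\to0$ shows that (6.6) bounds the limiting averaged increment from below.

If the unshifted trial is admissible, take $\gamma=0$. Otherwise, let $\gamma$ decrease to the boundary of admissibility. Lemma 4.2(ii) then makes the lower bound infinite.

### 6.4 Telescoping

Let $m$ be the infimum of $\mathcal H(r)-W(r)+\mathcal P$ over $W(r)\le\theta$ and admissible trials satisfying the length bound of Lemma 6.2. Whenever $n/M\to p$, the increment averaged over $J$ and over the parameters has lower limit at least $m$. The exceptional parameters are covered by the uniform lower bound on increments.

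Let $n$ perform a random walk with steps $e_J$ of probabilities $p_J$. Then $|n/M-p|\le M^{-1/4}$ except with probability $O(e^{-c\sqrt M})$, and $\mathbb E\log\mathcal Z_n=O(M)$ for all $n$. Summing the increments and using (6.1) gives
$$\liminf\mathbb EP_M(\pi,z)\ge m-\mathcal H(a)-\theta.$$
Let $\theta\to0$ and $\Lambda\to\infty$. Then $r\to a$, and Lemma 4.2(iii) proves Proposition 6.1. ∎

*Proof of Theorem 2.1.* Corollary 5.2, Proposition 6.1 and (3.1) give convergence. Lemma 3.1 gives (2.1) for finitely supported profiles. Let such profiles $\pi_n$, with uniformly bounded supports, tend to $\pi\ne\delta_0$. Lemma 4.2(i) gives $\limsup P_f(\pi_n,t)\le P_f(\pi,t)$. Proposition 6.1 and Lemma 4.2(iii) give the reverse bound for the lower limit. Thus (2.1) extends to all compactly supported profiles. ∎

## 7 Radial decomposition

By passing to almost surely convergent subsequences and conditioning, we may assume that the singular values are deterministic. The sphere absorbs the right singular vectors, so we take $A=O\Sigma$ with $\Sigma$ rectangular diagonal. Let $F_N^{\le T}$ and $F_N^{>T}$ be (1.1) restricted to $|Ax|\le T\sqrt M$ and to its complement.

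Choose $K>1$ and partition $[0,K]$ into intervals of length at most $\delta$, whose nonzero endpoints are not atoms of $\mu$. The intervals $J_j$ with $m_j=\mu(J_j)>0$ define the *bulk blocks*. All other indices form the *exceptional set* $I_0$. Then
$$\frac{|I_0|}N\to\varepsilon:=\mu(K,\infty),\qquad\frac1N\sum_{i\in I_0}\log^+s_i\to\Delta+\ell_K,\qquad\ell_K:=\int_{s>K}\log s\,d\mu.$$
If $\Delta<\infty$, then $\varepsilon\log K\le\ell_K\to0$ as $K\to\infty$.

Round each bulk singular value down to the left endpoint $\hat s_j$ of its interval. This changes the pressure by $O(\delta)$. Given the fractions $\rho_j=|x_j|^2/N$ and the exceptional output $z=\Sigma x_{I_0}$, the remaining integral is $e^{MP_M(\pi_\rho,z)}$. The profile $\pi_\rho$ puts mass $m_j/\alpha$ at $\hat s_j^2\rho_j/m_j$ for each $\hat s_j>0$, and the rest at zero.

Let $w_\rho=\rho_j/m_j$ on $J_j$ and $w_\rho=s^{-2}$ on $(K,\infty)$. For positive $\rho$ with $\sum\rho_j\le1$,
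$$\frac12\int\log w_\rho\,d\mu=I(\rho)-\ell_K,\quad I(\rho):=\frac12\sum_jm_j\log\frac{\rho_j}{m_j},\qquad\operatorname{dist}(\pi_\rho,\pi_{w_\rho})\le C(\delta+\sqrt\varepsilon).\tag{7.1}$$
We also use the bound
$$\sigma_N\Big\{\sum_ix_i^2/w_i\le cN\Big\}\le c^{N/2}\prod_i\sqrt{w_i}.\tag{7.2}$$
It holds because the cone joining this set to the origin lies in the corresponding ellipsoid.

**Proposition 7.1.** *For every $T<\infty$,*
$$\limsup F_N^{\le T}\le\mathcal F-\Delta\le\liminf F_N.$$

*Proof. Upper bound.* Take $T\ge1$, fix a small $\theta$, put $\delta=\theta$, and take $K$ large in terms of $\theta$ and $T$. The possible vectors $z$ have a $\theta\sqrt M$-net of size $(3T/\theta)^{|I_0|}$. Since $Q\le T^2$, the rate in (3.1) does not depend on $K$. Theorem 2.1, a finite net in $\rho$ and a union bound therefore give
$$P_M(\pi_\rho,z)\le P_f(\pi_\rho,|z|/\sqrt M)+C\theta$$
simultaneously for all relevant $\rho$ and $z$.

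By compactness, it suffices to bound the contribution of a small neighborhood of each limit point $(\rho,t)$ of attainable pairs. Apply (7.2) with $c=1+\theta$, with $w_i$ slightly above $\rho_j/m_j$ in block $j$, and with
$$w_i=\frac{1+2\alpha T^2}{\theta\max(1,s_i^2)},\qquad i\in I_0.$$
For large $K$, the neighborhood has logarithmic mass at most $N(I(\rho)-\Delta-\ell_K+\theta)$. If $\Delta=\infty$ or some $\rho_j=0$, its rate is arbitrarily negative.

In the remaining case, $\eta=1-\sum\rho_j$ satisfies $\eta s_-^2\le\alpha t^2$, and also $\alpha t^2\le\eta s_+^2$ when $s_+<\infty$. For $K^{-2}<\theta$, the weight $w_{(1-\theta)\rho}$ has a positive condensed fraction within $\theta$ of $\eta$. Changing $t^2$ by $O(\theta)$ thus gives an allocation. By (7.1) and (2.1), the contribution is at most $\mathcal F-\Delta+O_T(\sqrt\theta)$. Let $\theta\to0$.

*Lower bound.* Assume $\Delta<\infty$, and fix an allocation with $\int\log w\,d\mu>-\infty$. Put $\rho_j=\int_{J_j}w\,d\mu$, and move the indices of the two extreme singular values into $I_0$. By (2.3), there is $x^*$ supported on these indices with $|x^*|^2/N\to\eta$ and $|\Sigma x^*|^2/M\to t^2$. Let $\Omega$ be the product set
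$$0\le|x_j|-\sqrt{\rho_jN}\le1\ \text{ in each block},\qquad0\le x_i-x_i^*\le\frac1{\max(1,s_i)}\ \text{ for }i\in I_0.$$
On $\Omega$, we have $|x|^2/N=1+o_K(1)$ and $|Ax|\le C\sqrt N$, with $C$ independent of $K$. The exceptional output is within $\sqrt{|I_0|}$ of $\Sigma x^*$. Radial projection onto the sphere therefore changes the energy by $o_K(1)N$.

The image of Lebesgue measure on $\Omega$ under this projection is at most $\sigma_N$ times the volume of any centered ball containing $\Omega$. Computing the two volumes and applying Theorem 2.1 gives
$$\liminf F_N\ge I(\rho)-\Delta-\ell_K+\alpha P_f(\pi_\rho,t)-O(\delta)-o_K(1).$$
By Jensen's inequality, $I(\rho)\ge\frac12\int_{[0,K]}\log w\,d\mu$. As $\delta\to0$, the interval averages of $w$ converge in $L^1(\mu)$ on $[0,K]$. Let $\delta\to0$ and then $K\to\infty$, and use (2.1). ∎

## 8 Large fields and proof of the main theorem

### 8.1 Activations with limits at infinity

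**Lemma 8.1.** *Let $s_+=\infty$, and suppose that $f$ has limits at $\pm\infty$, with average $f_\infty$. Then*
$$\limsup_{T\to\infty}\limsup_NF_N^{>T}\le\alpha f_\infty\le\liminf_NF_N.$$

*Proof.* Fix $\theta>0$, and let $\varphi$ rise linearly from $0$ to $1$ on $[\theta,2\theta]$ and be constant on either side. On the unit sphere, the map $\omega\mapsto M^{-1}\sum_r\varphi(\sqrt M\omega_r)$ is $\theta^{-1}$-Lipschitz, with mean at least $\frac12-\theta$ for large $M$.

The left singular vectors with $s_i>K$ span a Haar subspace of dimension $(\varepsilon+o(1))N$. For large $K$, concentration and a net show that the map is at least $\frac12-3\theta$ on the whole unit sphere of this subspace. If $|Ax|>T\sqrt M$, then $Ax/|Ax|$ lies within $CK/T$ of that sphere. For large $T$, at least $(\frac12-4\theta)M$ entries of $Ax$ therefore exceed $\theta T$, and at least as many lie below $-\theta T$. Thus $H(Ax)/M=f_\infty+O(\theta)$ uniformly over such $x$.

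This proves the upper bound. For the lower bound, restrict to inputs with a fraction at least $\theta$ of their squared norm on the top singular vector. They have mass at least $e^{-C\theta N}$, and $|Ax|/\sqrt M\to\infty$ on them. ∎

### 8.2 Decoupling the tail from the bulk

**Proposition 8.2.** *If $s_+=\infty$ and $\Delta=0$, then $\limsup_{T\to\infty}\limsup_NF_N^{>T}\le\mathcal F$.*

*Proof.* Fix a partition point $K_0\ge1$ with $\mu(K_0,\infty)<\frac12\min(1,\alpha)$, and call the blocks below it *low*. Choose in turn a small $\theta$, the mesh $\delta=\theta$, a large $K$, and a large $T$.

Apply (7.2) with $w_i=1/\theta$ on $I_0$. Up to $O(\theta)$, it suffices to bound
$$I(\rho)+\alpha\max_zP_M(\pi_\rho,z)\tag{8.1}$$
for finitely many $\rho$. Here $z$ lies in the ellipsoid with semi-axes $s_i\sqrt N$, $i\in I_0$, and $|z|\ge(T-CK)\sqrt M$. Weights $w=(1-\eta)\min(1,R^2/s^2)$, with $\eta$ small and $R$ large, show that $\mathcal F\ge-\alpha b$. We may therefore assume $I(\rho)\ge-2\alpha b-1$. By concavity of the logarithm, the low blocks then carry a fraction at least $c=c(\alpha,b)>0$ of the norm.

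*Making room.* Set the variance to zero on a fraction $\theta$ of the output coordinates of each low block. The number $n$ of coordinates with positive variance is then at most $(1-\theta/3)M$. The maximizing $z$ can be chosen invariantly under block rotations, so the proof of Lemma 3.1 applies to the maximum. The cost is $O(K_0\sqrt\theta)$. Replace the spheres by shells of unit width, at cost $o(1)$, and order the $n$ coordinates by nonincreasing variance.

*A triangular change of variables.* Let $O_0$ be the frame of exceptional output directions, and let $P$ project onto its orthogonal complement. Take an independent Haar $n$-frame $\tilde O$, and write $P\tilde O=O_1\Gamma$, with $O_1$ orthonormal and $\Gamma$ upper triangular with positive diagonal. Then $(O_0,O_1)$ is a Haar frame independent of $\Gamma$. We use $O_1$ as the bulk frame. The matrix $\Gamma$ is a contraction. The bounds on extreme singular values of rectangular Gaussian matrices give $\|\Gamma^{-1}\|\le C_\theta$ with high probability.

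The reciprocal of $((\Gamma^{\mathsf T}\Gamma)^{-1})_{ii}$ is the squared distance from column $i$ of $\tilde O$ to the span of $O_0$ and the other columns. It is a beta variable with mean at least $1-C\varepsilon/\theta$, and it concentrates exponentially. Since $\Gamma_{ii}\le1$, every row of $\Gamma^{-1}-I$ has squared norm at most $C\varepsilon/\theta$, with high probability.

Put $\tilde x=\Gamma^{-1}x$. Row $i$ involves only coordinates whose variance is at most that of $x_i$. Under the prior, concentration of quadratic forms therefore gives $|\tilde x_j-x_j|^2\le\theta^4n_jv_j/9$ in every block, once $K$ is large. The same holds under the Gibbs measure at the maximizing $z$, because its averaged law is the prior and it is independent of $\Gamma$. We may thus restrict to
$$\tilde x\in\tilde\Omega=\big\{|\tilde x_j|^2=\vartheta_jn_jv_j\text{ with }|\vartheta_j-1|\le\theta^2\text{ for all }j\big\}.$$
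We have $dx\le d\tilde x$, and the volume of $\tilde\Omega$ exceeds that of the shells by a factor at most $e^{\theta^2M}$. Moreover,
$$O_1x+O_0z=\tilde O\tilde x+O_0z',\qquad z'=z-O_0^{\mathsf T}\tilde O\tilde x,\qquad|z'-z|\le CK\sqrt M.$$
It remains to bound $\max_{z'}\Psi(O_0z')$, where
$$\Psi(y)=\frac1M\log\frac1{\operatorname{vol}\tilde\Omega}\int_{\tilde\Omega}e^{H(\tilde O\tilde x+y)}\,d\tilde x.$$

*Concentration at every scale.* The vectors $z'$ have norm at least $T\sqrt M/2$. For large $K$, they have a $\theta\sqrt M$-net of logarithmic size at most
$$\sum_{i\in I_0}\log\frac{C(s_i+K)}\theta\le\theta^2M.$$
This step uses $\Delta=0$. Fix a net point, put $t=|z'|/\sqrt M$, and condition on $\tilde O$. The vector $O_0z'$ is uniform on its sphere.

Let $\mathbf g$ be standard Gaussian in $\mathbb R^M$. The event $\big|t|\mathbf g|-|z'|\big|\le1$ is independent of the direction of $\mathbf g$. Its probability is at least $c'/t=e^{-o(M)}$, because $\Delta=0$ implies $\log^+\max_is_i=o(N)$. Changing one entry of $y$ changes $\Psi(y)$ by at most $2b/M$, whatever the scale. McDiarmid's inequality and a union bound give
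$$\max_{z'}\Psi(O_0z')\le\sup_{t\ge T/2}\mathbb E_{\mathbf g}\Psi(t\mathbf g)+C\theta.$$

The translates of $f$ are precompact for locally uniform convergence. The laws of the random functions $f(tg+\cdot)$, $t\ge T/2$, therefore form a totally bounded set. Nearby laws can be coupled row by row, and $|\tilde O\tilde x|^2\le CK^2M$. Up to an error $\theta$, the supremum is thus a maximum over a finite set of values $t\ge T/2$, chosen independently of $M$ and $\tilde O$.

Use also a finite net of the $\vartheta_j$. For large $T$, (5.5) bounds the maximum by $\sup_{\vartheta,\,t\ge T/2}P_f(\pi^\vartheta,t)+C\theta$, where $\pi^\vartheta$ is the thinned profile with variances $\vartheta_jv_j$.

*Return to an allocation.* Put $\rho'_j=(1-\theta)\rho_j$ in the low blocks and $\rho_j'=\vartheta_j\rho_j$ in the others. Then
$$\sum_j\rho_j'\le1+\theta^2-c\theta<1-K^{-2},\qquad I(\rho')\ge I(\rho)-C\theta,\qquad\operatorname{dist}(\pi^\vartheta,\pi_{\rho'})\le CK_0\sqrt\theta.$$
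Since $s_+=\infty$ and $t$ is large, $(w_{\rho'},t)$ is an allocation. By (7.1) and (2.1), the quantity (8.1) is at most $\mathcal F+CK_0\sqrt\theta$. Let $\theta\to0$. ∎

### 8.3 Proof of Theorem 2.2

Let $f$ be bounded and Lipschitz. If $s_+<\infty$, then $F_N=F_N^{\le T}$ for large $T$, and Proposition 7.1 gives (i). In general, $F_N=\max(F_N^{\le T},F_N^{>T})+o(1)$. Propositions 7.1 and 8.2 give the rest of (i). If $\Delta>0$, then $s_+=\infty$, and Proposition 7.1 with Lemma 8.1 gives (ii).

Both $F_N$ and $P_f$ are Lipschitz in $f$ for the uniform norm. This extends (i) to bounded uniformly continuous $f$, and (ii) to continuous $f$ with finite limits.

Finally, let $s_+<\infty$ and let $f$ be bounded and continuous. Approximate it locally uniformly by Lipschitz functions bounded by $b$. Every allocation has $Q\le s_+^2/\alpha$, so (4.2) controls the change in $\mathcal F$. At most $CN/R^2$ entries of $Ax$ lie outside $[-R,R]$, which controls the change in $F_N$. Convergence in mean follows from $|F_N|\le bM/N$. ∎

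## A Which outliers matter

We prove Theorem 2.3. By Theorem 2.2, we may take the singular values to be deterministic.

### A.1 Deleting rows

We use the usual resolvent criterion for finite-rank perturbations [2]. For $0<y<s_-^2$, put $\mathsf B=A(A^{\mathsf T}A-y)^{-1}A^{\mathsf T}$. By a Schur complement, deleting a set $S$ of rows leaves all squared singular values at least $y$ exactly when $\mathsf B_{SS}\preceq I$. The matrix $\mathsf B$ has bounded norm and a conjugation-invariant law. Its normalized trace tends to the strictly increasing function
$$\varphi(y)=\frac1\alpha\int\frac{s^2}{s^2-y}\,d\mu.$$

If $y>e_*^2$, then $\mathsf B_{11}\to\varphi(y)>1$, so deleting one row creates a squared singular value below $y$. If $y<e_*^2$, then $\varphi(y)<1$. Concentration and a net of sparse unit vectors then give $\theta_y>0$ such that, with high probability,
$$\sum_{r\notin S}(Ax)_r^2\ge y|x|^2\qquad\text{for all }x\text{ and all }|S|\le\theta_yM.\tag{A.1}$$

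Suppose $s_->e_*$. Raise the second largest singular value to the largest, which leaves (2.2) unchanged, and delete one row. The new matrix is left invariant. By interlacing it has the same $\alpha,\mu,s_+$, and we have just shown that its smallest singular value tends to $e_*$. The deletion changes the pressure by at most $b/N$. Hence the limit depends on $s_-$ only through $\min(s_-,e_*)$.

### A.2 Recovering the two parameters

We may now assume $s_-\le e_*$. Let $f_B(x)=\min(x^2,B)$, and write $\mathcal F(f)$ for the limit. We claim that
$$\lim_{B\to\infty}\lim_{\beta\to\infty}\frac{\mathcal F(\beta f_B)}\beta=s_+^2,\qquad\lim_{B\to\infty}\lim_{\beta\to\infty}\frac{\mathcal F(-\beta f_B)}\beta=-s_-^2.\tag{A.2}$$
The inner limits exist by convexity.

The upper bound in the first identity follows from $f_B(x)\le x^2$. For the lower bound, restrict to a small cap around the top right singular vector. Its entropy cost does not depend on $\beta$. The image of its center has a uniform direction, so the inner limit is at least $\alpha\,\mathbb Ef_B(s_+g/\sqrt\alpha)$. This tends to $s_+^2$.

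A small cap around the bottom right singular vector gives the lower bound in the second identity. The upper bound is trivial if $s_-=0$. Otherwise fix $0<y<s_-^2$. At most $CN/B$ entries of $Ax$ have square above $B$, so (A.1) gives $\sum_rf_B((Ax)_r)\ge yN$ on the whole sphere when $B$ is large. This proves (A.2). The limits for all $f$ therefore determine both $s_+$ and $\min(s_-,e_*)$. ∎
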